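\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\mom}{\mathsf{mom}}
\newcommand{\sign}{\mathsf{sign}}
\DeclareMathOperator{\supp}{supp}

\title{Support Recovery from a Mixture of Linear Measurements\\
with Nearly Optimal Queries in Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixture of sparse linear classifiers or regressions, each query is answered by one of $\ell$ unknown $k$-sparse vectors in $\R^n$, picked at random and never named. We study how to recover all $\ell$ supports with no assumption on how they overlap. The known guarantees either need a number of queries quasi-polynomial in $\ell$, or wait for earlier responses a polynomial number of times. We avoid both costs. Our algorithm runs in polynomial time and makes $O(k\ell^2\log n+k\ell^3\log^2(k\ell))$ queries in $O((\log k+\log^{3/2}\ell)\log\log\ell)$ rounds. For classifiers with constant noise, $k\ge\ell$ and $n\ge k^2$, this query bound is optimal up to the factor $\log^2(k\ell)$, even among fully sequential algorithms, and $O(\log k\,(\log\log\ell)^2)$ rounds suffice. The main step is a parallel algorithm that learns an $\ell$-term polynomial of degree $k$ with positive coefficients from $O(k\ell\log(n\ell))$ evaluations on $\{0,1\}^n$. For such polynomials it is exponentially faster in $k$, in terms of rounds, than the recent sparse M\"obius transform of Erginbas et al., which takes $O(k^2\log n)$ rounds and $O(k^2\ell\log n)$ evaluations.
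\end{abstract}

\section{Introduction}

Finding the support of a sparse vector from few linear or 1-bit measurements is a basic task of compressed sensing. Yin et al.~\cite{YPCR} began the study of a version with several unknown vectors, where the learner designs each query and a random one of the vectors answers it. The model describes an experimenter who probes a heterogeneous population and cannot tell which subpopulation a response came from. It has been studied for real responses \cite{YPCR,KMMP,MP20} and for sign responses \cite{GMP20,Pol,LM}.

Gandikota, Mazumdar and Pal~\cite{GMP21} showed that the supports can be recovered in both models however they overlap. Their scheme is non-adaptive, and its query complexity contains the factor $(\ell k)^{\log\ell}$. Polynomial bounds are known when the supports have extra structure \cite{GMP20,GMP21,LM}. Without such structure, polynomial bounds follow from adaptive algorithms for sparse polynomials \cite{CH,WASKP,EKPR}, but these use polynomially many rounds of interaction. When a round is a batch of experiments, that is a serious cost.

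In this work we show that few queries and few rounds can be had together, for every family of supports. The number of rounds is polylogarithmic in $k$ and $\ell$ and does not depend on $n$. We also give lower bounds showing that, in broad ranges of the parameters, no amount of adaptivity can reduce the number of classifier queries by more than logarithmic factors.

\subsection{Formal Problem Statement and Relevant Works}

Let $\cV=\{\bv^1,\dots,\bv^\ell\}\subset\R^n$ consist of unknown vectors with at most $k$ non-zero entries each. The task is to output the multiset $\{\supp(\bv^1),\dots,\supp(\bv^\ell)\}$. An algorithm works in \emph{rounds}. In each round it submits a batch of queries, which may depend only on its own randomness and on the responses from earlier rounds.

\paragraph{Mixtures of Sparse Linear Classifiers (MLC).}
The response to a query $\bx\in\R^n$ is
\[
\sign(\langle\bx,\bv\rangle)\cdot(1-2Z),
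\]
where $\bv$ is uniform in $\cV$ and $Z\sim\mathsf{Ber}(\eta)$. Both are drawn afresh for every query. The noise rate $\eta<1/2$ is known, and $\sign(0)=+1$.

The schemes of \cite{GMP20} and of Li and Mazumdar \cite{LM} assume \emph{separability}: each support has a coordinate that lies in no other support. The non-adaptive schemes of \cite{GMP21} and of Polyanskii \cite{Pol} drop this assumption. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Source & Assumption & Queries & Rounds\\
\midrule
\cite{GMP20} & separability & $k^3\ell^6$ & $1$\\
\cite{LM} & separability & $k\ell^4$ & $O(\log\log(k\ell))$\\
\cite{GMP21} & none & $\ell^3(\ell k)^{\log\ell+2}$ & $1$\\
\cite{EKPR} with \cite{GMP21} & none & $k^2\ell^3$ & $O(k^2\log n)$\\
\cite{EKPR} with \cite{GMP21} & none & $k\ell^3$ & $O(k\ell\log n)$\\
Theorem~\ref{thm:mix} & none & $k\ell^3$ & $O((\log k+\log^{3/2}\ell)\log\log\ell)$\\
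\midrule
Theorem~\ref{thm:lower} (for $k\ge\ell$) & none & $\Omega(k\ell^3)$ & any\\
\bottomrule
\end{tabular}
\caption{Support recovery from MLC queries. Query counts omit logarithmic factors and the dependence on the noise. Two rows come from running the algorithms of \cite{EKPR} on top of the counting subroutine of \cite{GMP21}.}
\label{tab}
\end{table}

\paragraph{Mixtures of Sparse Linear Regressions (MLR).}
Here the response is $\langle\bx,\bv\rangle+Z$ with $Z\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$ known. Every non-zero entry of every unknown vector has magnitude at least a known $\delta>0$. Queries are random, and their size is limited through the signal to noise ratio. We let $\mathsf{SNR}$ be the largest value of $\E\langle\bx,\bv^i\rangle^2/\sigma^2$ over all $i$ and all query distributions used. For this model, \cite{GMP21} obtains the same quasi-polynomial bound as for MLC, at $\mathsf{SNR}=O(\ell^2\max_i\|\bv^i\|_2^2/\delta^2)$.

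\subsection{Other Related Work}

In both models one can count the supports that avoid a chosen set of coordinates. Learning a set family from such counts is the same problem as learning a coverage function \cite{CH}, a hypergraph from edge counts \cite{BM}, or a sparse M\"obius transform \cite{WASKP,KEBPR} with positive coefficients. The sequential algorithms of \cite{CH,WASKP} use $O(n\ell)$ counts. The non-adaptive algorithm of \cite{KEBPR} is efficient when the sets are random. The closest work to ours is that of Erginbas, Kang, Polito and Ramchandran~\cite{EKPR}. They give a sequential algorithm with $O(k\ell\log(n/k))$ counts, and a second algorithm with $O(k^2\ell\log n)$ counts in $O(k^2\log n)$ rounds. Their algorithms also allow signed coefficients with no vanishing subset sum, whereas ours needs positivity.

Lower bounds for exact counts follow from Gao and Gao \cite[Section~7]{GG}. A non-adaptive algorithm needs $\Omega(\binom{k}{\lfloor\log\ell\rfloor})$ counts when $k\ge\log \ell$, and an adaptive one needs $\Omega(k\ell)$ counts when $k\ge\ell$. Our lower bounds carry the same two kinds of instance over to the mixture model. The second kind also appears in clustering with same-cluster queries \cite{MS}.

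\medskip
\noindent{\bf Organization.}
Section~\ref{sec:results} describes the techniques and states Theorems~\ref{thm:mix}, \ref{thm:count} and~\ref{thm:lower}. Section~\ref{sec:proofs} gives the algorithms and proves the two upper bounds. Section~\ref{sec:miss} shows how to obtain counts from MLC and MLR queries. Section~\ref{sec:lower} proves the lower bounds.

\section{Our Techniques and Results}\label{sec:results}

\subsection{Preliminaries}

\paragraph{Notations:}
We write $[n]=\{1,\dots,n\}$, and $\triangle$ denotes symmetric difference. The function $\log$ has base $2$. Throughout, $k\ge2$, $\ell\ge4$ and $L=\log\ell$.

\paragraph{Counting queries:}
A \emph{weighted family} consists of at most $\ell$ distinct sets $S_i\subseteq[n]$, each of size at most $k$, with real weights $w_i>0$. A \emph{counting query} $Y\subseteq[n]$ returns
\[
\miss(Y)=\sum_{i:\ S_i\cap Y=\emptyset}w_i .
\]
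For a mixture, the $S_i$ are the distinct supports and $w_i$ is the number of vectors with support $S_i$.

\paragraph{Family of sets:}
We use the following consequence of the Kruskal--Katona theorem.

\begin{lemma}\label{lem:shadow}
Let $1\le h\le r$, and let $\mathcal F$ be a family of $f$ sets of size $h$. At most $f^{r/h}$ sets of size $r$ have all their $h$-subsets in $\mathcal F$.
\end{lemma}

\begin{proof}
Suppose there is at least one such set, and write their number as $\binom xr$ with real $x\ge r$. Lov\'asz's form of the theorem \cite[Problem~13.31]{Lov} says that $\binom xr$ sets of size $r$ contain at least $\binom xh$ distinct $h$-sets. So $f\ge\binom xh$. Now $\binom xr^{1/r}$ is the geometric mean of the first $r$ terms of the decreasing sequence $(x-i+1)/i$. Hence $\binom xr^{1/r}\le\binom xh^{1/h}\le f^{1/h}$.
\end{proof}

\subsection{Our Techniques}

Draw independent random \emph{tests} $R_1,R_2,\ldots\subseteq[n]$, each containing every coordinate independently with probability $1/(2k)$.

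\begin{defn}[Signatures and classes]
The \emph{signature} of $S_i$ is $A_i=\{j: S_i\cap R_j=\emptyset\}$. The \emph{classes at time $t$} are the distinct sets $u=A_i\cap[t]$. We write $i\sim u$ if $A_i\cap[t]=u$, and we call $W_u=\sum_{i\sim u}w_i$ the weight of $u$.
\end{defn}

For any finite set $T$ of tests, a single counting query gives the moment
\begin{equation}\label{eq:mom}
\mom(T):=\sum_{i:\ T\subseteq A_i}w_i=\miss\Big(\bigcup_{j\in T}R_j\Big).
\end{equation}
After $O(k\log\ell)$ tests each class is likely to hold only one set, and then one more round reveals the sets. The classes at time $t+1$ can be found from those at time $t$ with one query per class, by solving a triangular system. This is the breadth-first algorithm of \cite{EKPR}, and it spends one round per test. We want to process a whole block $B$ of tests at once. Trying all $2^{|B|}$ extensions of each class is far too expensive, so we need three further ideas.

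\paragraph{Flipping towards the majority:}
In \cite{GMP21}, rows of the support matrix are complemented to make its columns independent. We also complement rows, but separately in each class, and with the aim of making the columns sparse. One round gives the weighted majority value of every test of $B$ in every class. We then describe a set by its \emph{deviations}, the tests on which it disagrees with the majority of its class. Different classes flip different tests, and each query sums over many classes. Even so, the linear system that links moments to deviations stays triangular.

\paragraph{Blocks can grow geometrically:}
Two sets that agreed on $t$ random tests will rarely disagree on the next $\gamma t$. We prove that for small $\gamma$, the number of deviations of a set has exponential moment $\ell^{O(\gamma)}$, whatever the weights are (Lemma~\ref{lem:moment}). So we can afford to list \emph{all subsets} of each deviation set, even when the block length is proportional to the time elapsed. This brings the number of blocks down from polynomial to nearly logarithmic.

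\paragraph{Skipping levels:}
We list these subsets in order of size, and query a subset only if its smaller subsets have been seen. This is the Apriori rule of frequent itemset mining \cite{AS}. As in \cite{GGV}, the Kruskal--Katona theorem bounds the number of candidates several levels ahead. The exponential moment bound pays for longer jumps at higher levels, so each block takes few rounds.

\subsection{Our Results}

Our main result holds for every mixture.

\begin{theorem}\label{thm:mix}
Let $\cV$ be any set of $\ell$ vectors in $\R^n$ that are $k$-sparse. There is an algorithm that recovers the supports of all vectors in $\cV$ with probability at least $0.9$, using either
\[
O\left(\frac{k\ell^2\log n+k\ell^3\log^2(k\ell)}{(1-2\eta)^2}\right)\ \text{MLC queries}
\quad\text{or}\quad
O\big(k\ell^2\log n+k\ell^3\log^2(k\ell)\big)\ \text{MLR queries},
\]
the latter with $\mathsf{SNR}=O(\log\ell\cdot\max_i\|\bv^i\|_2^2/\delta^2)$. The number of rounds is
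\begin{enumerate}
\item[(i)] $O\big((\log k+\log^{3/2}\ell)\log\log\ell\big)$ in all cases;
\item[(ii)] $O\big(\log k\,(\log\log\ell)^2\big)$ if $k\ge\ell^{c}$ for a constant $c>0$;
\item[(iii)] $O\big(\epsilon^{-2}\log k\,\log\log\ell\big)$ for any $\epsilon\in(0,1]$, if $\ell^3$ is replaced by $\ell^{3+\epsilon}$ in the query bounds.
\end{enumerate}
\end{theorem}

Running $O(\log(1/\rho))$ copies in parallel and taking the most frequent output lowers the failure probability to $\rho$, with no extra rounds. Theorem~\ref{thm:mix} rests on the next result, in which the weights are arbitrary.

\begin{theorem}\label{thm:count}
Let $\epsilon\in[0,1]$. Algorithm~\ref{alg:main} recovers any weighted family, including its weights, with probability at least $0.97$, using $O(k\ell^{1+\epsilon}\log\ell+k\ell\log n)$ counting queries. Its number of rounds obeys bounds (i) and (ii) of Theorem~\ref{thm:mix} when $\epsilon=0$, and bound (iii) when $\epsilon>0$.
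\end{theorem}

\begin{coro}
A multilinear polynomial with at most $\ell$ terms, degree at most $k$ and positive coefficients can be learned with probability at least $0.97$ from $O(k\ell\log(n\ell))$ evaluations on $\{0,1\}^n$, in $O((\log k+\log^{3/2}\ell)\log\log\ell)$ rounds. The same holds for learning a hypergraph with at most $\ell$ edges, each of size at most $k$, from edge counts of induced subhypergraphs.
\end{coro}

\begin{proof}
The value of $\sum_iw_i\prod_{j\in S_i}x_j$ at the indicator vector of $[n]\setminus Y$ is $\miss(Y)$. A hypergraph is the case $w_i=1$.
\end{proof}

Next we show that the number of MLC queries cannot be much smaller.

\begin{theorem}\label{thm:lower}
Suppose an algorithm makes at most $Q$ MLC queries, in any number of rounds, and recovers the supports of every $\cV$ with probability at least $2/3$. Let $n\ge k$.
\begin{enumerate}
\item[(a)] If $\ell\ge20$ is even and $k\ge\ell$, then $Q=\Omega\big(k\ell^3/(1-2\eta)^2\big)$.
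\item[(b)] If $\ell=2\sum_{i\le r}\binom ki$ for an integer $1\le r\le k/4$, then $Q=\Omega\big(k\ell^3/((1-2\eta)^2\log\ell)\big)$.
\item[(c)] If $n\ge5k$, then $Q=\Omega\big(\eta\, k\ell^2\log(n/k)/(1-2\eta)^2\big)$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion on Optimality:}
Let $\eta$ be bounded away from $0$ and let $n\ge\max(k^2,5k)$. In the range of part (a), the MLC bound of Theorem~\ref{thm:mix} is then optimal up to a factor $O(\log^2(k\ell))$. Part (b) shows that the term $k\ell^3$ can be needed even when $k$ is logarithmic in $\ell$. Parts (a) and (b) also hold without noise.

Several questions are left open. We do not prove that our numbers of rounds are optimal, and we prove no lower bound for MLR. Our query lower bounds do not cover every pair $k<\ell$. Finally, Theorem~\ref{thm:count} needs exact counts. We obtain them by rounding, so Theorem~\ref{thm:mix} does not extend to mixtures with unknown real mixing weights.

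\begin{remark}[Computational Complexity]
All our algorithms use a number of arithmetic operations polynomial in $n$, $k$, $\ell$ and $1/(1-2\eta)$. The linear systems are solved by substitution. In Algorithm~\ref{alg:extend} the candidates are generated one size at a time, since a set of size $r>h+1$ is a candidate exactly when all its subsets of size $r-1$ are.
\end{remark}

\section{Detailed Proofs and Algorithms}\label{sec:proofs}

The two mixture models enter the upper bounds only through the following lemma, which is proved in Section~\ref{sec:miss}. Put $G=1/(1-2\eta)$ for MLC and $G=\sqrt e$ for MLR.

\begin{lemma}\label{lem:miss}
Each of the following can be done in one round, with $\mathsf{SNR}=O(\log\ell\cdot\max_i\|\bv^i\|_2^2/\delta^2)$ in the MLR model.
\begin{enumerate}
\item[(a)] Given $Y\subseteq[n]$ and $\rho\in(0,1/2)$, compute $\miss(Y)$ with probability at least $1-\rho$, using $O(G^2\ell^2\log(1/\rho))$ queries.
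\item[(b)] Compute $U=\bigcup_i\supp(\bv^i)$ with probability at least $0.99$, using $O(G^2k\ell^2\log n)$ queries.
\end{enumerate}
\end{lemma}

\subsection{Extending the classes by a block of tests}

Suppose the classes at time $t$ and their weights are known, and let $B=\{t+1,\dots,t'\}$. For a class $u$ and $j\in B$, let $W_{u,j}$ be the total weight of the $i\sim u$ with $j\in A_i$. Then
\begin{equation}\label{eq:first}
\mom(u\cup\{j\})=\sum_{u'\supseteq u}W_{u',j},
\end{equation}
where $u'$ ranges over the classes at time $t$.

\begin{defn}[Centers and deviations]
The \emph{center} of a class $u$ is $Z_u=\{j\in B: W_{u,j}\ge W_u/2\}$. For $i\sim u$, the \emph{deviation set} of $i$ is $D_i=(A_i\cap B)\,\triangle\,Z_u$. For $T\subseteq B$ put
\[
d_u(T)=\sum_{i\sim u:\ T\subseteq D_i}w_i,\qquad \cK_u=\{T\subseteq B: d_u(T)>0\}.
\]
\end{defn}

Since the weights are positive, $\cK_u$ consists exactly of the subsets of the sets $D_i$ with $i\sim u$. The cost of the block will be governed by
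\[
\Phi=\sum_i9^{|D_i|}\qquad\text{and}\qquad D=\max_i|D_i|\le\log_9\Phi .
\]

Let $i\sim u$. The indicator $\one[j\in A_i]$ equals $1-\one[j\in D_i]$ for $j\in Z_u$, and it equals $\one[j\in D_i]$ for $j\in B\setminus Z_u$. Multiplying these over $j\in T$, and summing over the classes that contain $u$, we get for every $T\subseteq B$
\begin{equation}\label{eq:tri}
\mom(u\cup T)=\sum_{u'\supseteq u}\ \ \sum_{T\setminus Z_{u'}\,\subseteq\, T'\,\subseteq\, T}(-1)^{|T'\cap Z_{u'}|}\,d_{u'}(T').
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{Extend}$(B,\Gamma)$}\label{alg:extend}
\begin{algorithmic}[1]
\REQUIRE The classes at time $t$ with their weights, a block $B=\{t+1,\dots,t'\}$, and $\Gamma>1$.
\STATE In one round, query $\mom(u\cup\{j\})$ for all classes $u$ and all $j\in B$.
\STATE Solve \eqref{eq:first} for the $W_{u,j}$. Compute each $Z_u$, and $d_u(T)$ for $|T|\le1$. Set $h=1$.
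\WHILE{some $\cK_u$ contains a set of size $h$}
\STATE Set $\beta_h=\min\{1,(h+\log\Gamma)/L\}$ and $h'=h+\max\{1,\lfloor\beta_hh\rfloor\}$.
\STATE Call $(u,T)$ a \emph{candidate} if $T\subseteq B$, $h<|T|\le h'$, and every $h$-subset of $T$ is in $\cK_u$.
\STATE In one round, query $\mom(u\cup T)$ for all candidates $(u,T)$.
\STATE Solve \eqref{eq:tri} for the values $d_u(T)$ of the candidates. Set $h=h'$.
\ENDWHILE
\STATE Return the classes at time $t'$ with their weights, computed by \eqref{eq:inv}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:extend}
For every outcome of the tests, Algorithm~\ref{alg:extend} returns the classes at time $t'$ and their weights. It makes at most $(|B|+\Gamma)\Phi$ counting queries. Its number of rounds is
\[
O\Big(\min\Big\{\sqrt L+\log(2+D),\ \Big(1+\frac L{\log\Gamma}\Big)\log(2+D)\Big\}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Correctness.} The system \eqref{eq:first} is solved by taking the classes in order of decreasing $|u|$. Then $d_u(\emptyset)=W_u$, and $d_u(\{j\})$ is $W_u-W_{u,j}$ for $j\in Z_u$ and $W_{u,j}$ otherwise.

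We claim that at the start of each iteration, $d_u(T)$ is known for all $u$ and all $|T|\le h$. Assume this holds for the current $h$. A pair $(u,T)$ with $h<|T|\le h'$ that is not a candidate has $d_u(T)=0$, because $\cK_u$ is closed under taking subsets. Order the candidates by increasing $|T|$, breaking ties by decreasing $|u|$. In equation \eqref{eq:tri} for a candidate $(u,T)$, the unknown $d_u(T)$ has coefficient $\pm1$. Every other term $d_{u'}(T')$ has $|T'|<|T|$, or has $T'=T$ and $u'\supsetneq u$. So that term is already known, or is zero, or belongs to an earlier candidate. Substitution therefore gives all values with $|T|\le h'$, which proves the claim.

When the loop ends, all non-zero values $d_u(T)$ are known. By inclusion--exclusion, for $F\in\cK_u$,
\begin{equation}\label{eq:inv}
\sum_{i\sim u:\ D_i=F}w_i=\sum_{T\in\cK_u:\ T\supseteq F}(-1)^{|T\setminus F|}\,d_u(T).
\end{equation}
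The classes at time $t'$ are the sets $u\cup(F\triangle Z_u)$ for which this number is positive, and the number is the weight of the class.

\emph{Queries.} Let $f_{u,h}$ be the number of $h$-sets in $\cK_u$. Then
\[
f_h:=\sum_uf_{u,h}\le\sum_i\binom{|D_i|}h .
\]
Line 1 makes $|B|f_0$ queries, and an iteration with $h'=h+1$ makes at most $|B|f_h$. Each value of $h$ occurs at most once, so these queries number at most $|B|\sum_i2^{|D_i|}\le|B|\Phi$.

In any other iteration, the candidates have at most $h$ different sizes, and each size is at most $(1+\beta_h)h$. By Lemma~\ref{lem:shadow}, the number of candidates is at most
\[
h\sum_uf_{u,h}^{1+\beta_h}\ \le\ h\,f_h^{1+\beta_h}\ \le\ h\,\ell^{\beta_h}\sum_i\binom{|D_i|}h^{1+\beta_h}\ \le\ \Gamma\sum_i4^h\binom{|D_i|}h^2 .
\]
The second step is the power mean inequality for at most $\ell$ terms. The third uses $\beta_h\le1$, $\ell^{\beta_h}\le2^h\Gamma$ and $h\le2^h$. For every integer $a\ge0$ we have $\sum_h4^h\binom ah^2\le\big(\sum_h2^h\binom ah\big)^2=9^a$. So these iterations make at most $\Gamma\Phi$ queries in total.

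\emph{Rounds.} Every iteration has $h\le D$, and it raises $h$ by at least $\max\{1,\beta_hh/2\}$. Let $H\le D$ be a power of two. Since $\beta_h$ is non-decreasing in $h$, the number of iterations with $H\le h<2H$ is at most
\[
\min\Big\{H,\ 1+\frac2{\beta_H}\Big\}\le\min\Big\{H,\ 3+\frac{2L}{H+\log\Gamma}\Big\}.
\]
There are $O(\log(2+D))$ values of $H$. Using $3+2L/\log\Gamma$ for each gives the second bound of the lemma. Using $H$ when $H\le\sqrt L$, and $3+2L/H$ otherwise, gives the first.
\end{proof}

\subsection{Deviation sets are small}

This is the only place where the cost analysis uses the randomness of the tests.

\begin{lemma}\label{lem:moment}
Fix $t\ge0$, $b\ge1$ and a block $B=\{t+1,\dots,t'\}$ with $1\le|B|\le1+\max\{t,L\}/(80b)$. Then $\E\,\Phi\le9\,\ell^{1+1/b}$.
\end{lemma}

\begin{proof}
Remove one test from $B$ to get a set $B'$ of size $\Delta\le\max\{t,L\}/(80b)$. Since $|D_i|\le1+|D_i\cap B'|$, it suffices to show that $\E\,9^{|D_i\cap B'|}\le\ell^{1/b}$ for each $i$. If $t\le L$, this follows from $9^\Delta\le2^{L/b}$. So let $t>L$, in which case $80\Delta\le t/b$.

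Let $p_{ii'}$ be the probability that a random test is disjoint from exactly one of $S_i$ and $S_{i'}$. In particular $p_{ii}=0$. Put $X_{ii'}=|(A_i\triangle A_{i'})\cap B'|$. This variable is binomial with parameters $\Delta$ and $p_{ii'}$, and it is independent of the first $t$ tests.

Condition on the first $t$ tests, and let $u$ be the class of $i$. If $j\in D_i$, then the members of $u$ that disagree with $i$ on test $j$ have total weight at least $W_u/2$. Summing over $j\in D_i\cap B'$ gives
\[
|D_i\cap B'|\le2\sum_{i'\sim u}\frac{w_{i'}}{W_u}X_{ii'},
\qquad\text{so by convexity}\qquad
9^{|D_i\cap B'|}\le\sum_{i'\sim u}\frac{w_{i'}}{W_u}\,81^{X_{ii'}} .
\]
We have $\E\,81^{X_{ii'}}=(1+80p_{ii'})^\Delta\le e^{tp_{ii'}/b}$. So the conditional expectation of $9^{|D_i\cap B'|}$ is at most $e^{tP_i/b}$, where $P_i=\max_{i'\sim u}p_{ii'}$.

Now average over the first $t$ tests. The index $i'$ is in the class of $i$ with probability $(1-p_{ii'})^t$. Hence
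\[
\E\,e^{tP_i}\le\sum_{i'}e^{tp_{ii'}}(1-p_{ii'})^t\le\ell .
\]
Since $b\ge1$, Jensen's inequality gives $\E\,e^{tP_i/b}\le\ell^{1/b}$.
\end{proof}

\subsection{Recovery of a weighted family}

Algorithm~\ref{alg:main} follows a schedule of blocks that is fixed in advance. Early blocks are short and therefore cheap, so they can be longer relative to $t$.

\begin{algorithm}[t]
\caption{\textsc{Recover Family}$(\epsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $m=\lceil4k\ln(100\ell^2)\rceil$, $m'=\lceil4k\ln(200n\ell)\rceil$ and $\Gamma=\sqrt{k\ell^\epsilon}$. Draw $R_1,\dots,R_{m+m'}$.
\STATE Set $t=0$. Query $\mom(\emptyset)$, the weight of the only class at time $0$.
\WHILE{$t<m$}
\STATE Set $\tau=\max\{t,L\}$, $g=\lfloor\log(m/\tau)\rfloor$ and $b_g=\lceil4L/(1+g+2\epsilon L)\rceil$.
\STATE Set $t'=\min\{m,\ t+\lceil\tau/(80b_g)\rceil\}$. Run \textsc{Extend}$(\{t+1,\dots,t'\},\Gamma)$. Set $t=t'$.
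\ENDWHILE
\STATE In one round, query $\mom(u\cup\{j\})$ for all classes $u$ at time $m$ and all $m<j\le m+m'$. Solve \eqref{eq:first} for the $W_{u,j}$.
\STATE For each class $u$, return the set $[n]\setminus\bigcup\{R_j: m<j\le m+m',\ W_{u,j}>0\}$ with weight $W_u$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We show that the output is correct with probability at least $0.99$, and that the stated bounds on queries and rounds hold in expectation. The algorithm is stopped if it is about to exceed $100$ times either bound. By Markov's inequality this adds at most $0.02$ to the failure probability.

\emph{Correctness.} If $x\notin S_i$, a test contains $x$ and avoids $S_i$ with probability at least $\frac1{2k}(1-\frac1{2k})^k\ge\frac1{4k}$. Of two distinct sets, one has an element that the other lacks. So the probability that some two sets share a class at time $m$ is at most $\binom\ell2e^{-m/(4k)}\le1/200$.

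Suppose this does not happen. Then for $i\sim u$ we have $W_{u,j}>0$ exactly when $R_j$ avoids $S_i$. The set returned for $u$ thus contains $S_i$. It contains some $x\notin S_i$ only if none of the last $m'$ tests contains $x$ and avoids $S_i$. The probability that this occurs for some $i$ and $x$ is at most $n\ell e^{-m'/(4k)}\le1/200$.

\emph{The schedule.} Call $g$ the \emph{scale} of a block. Since $L\le m=O(kL)$, the scales satisfy $0\le g\le g_{\max}=\log k+O(1)$. A block of scale $g$ has $m2^{-g-1}<\tau\le m2^{-g}$. It therefore starts at some $t\le m2^{-g}$ and ends by $3m2^{-g}$. Unless it is the last block, its length exceeds $m2^{-g}/(160b_g)$. Hence
\begin{equation}\label{eq:sched}
\text{at most $161b_g$ blocks have scale $g$, and their total length is at most $3m2^{-g}$.}
\end{equation}
Lemma~\ref{lem:moment} applies to each of these blocks with $b=b_g$. It gives
\begin{equation}\label{eq:phi}
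\E\,\Phi\le9\ell\cdot2^{L/b_g}\le9\cdot2^{(1+g)/4}\,\ell^{1+\epsilon/2}.
\end{equation}

\emph{Queries.} Note that $b_g\le5L$. By Lemma~\ref{lem:extend}, \eqref{eq:sched} and \eqref{eq:phi}, the expected number of queries in the loop is at most
\begin{align*}
\sum_{g=0}^{g_{\max}}\big(3m2^{-g}+161b_g\Gamma\big)\cdot9\cdot2^{(1+g)/4}\,\ell^{1+\epsilon/2}
&=O\big(m\ell^{1+\epsilon/2}\big)+O\big(Lk^{3/4}\ell^{1+\epsilon}\big)\\
&=O\big(k\ell^{1+\epsilon}\log\ell\big).
\end{align*}
The last round adds at most $m'\ell=O(k\ell\log(n\ell))$ queries.

\emph{Rounds.} In every block $\E\,\Phi\le9\ell^2$. By concavity, $\E\,D=O(L)$ and $\E\log(2+D)=O(\log L)$. By Lemma~\ref{lem:extend}, the expected number of rounds in one block is
\begin{equation}\label{eq:perblock}
O\Big(\min\Big\{\sqrt L,\ \Big(1+\frac L{\log k+\epsilon L}\Big)\log L\Big\}\Big).
\end{equation}

First let $\epsilon=0$. We have $b_g\le1+4L/(1+g)$, and this is at most $5$ once $g\ge L$. So by \eqref{eq:sched} there are $O(\log k+L\log L)$ blocks. Multiply the term $L\log L$ by the first bound in \eqref{eq:perblock}, and the term $\log k$ by the second. The total is $O(L^{3/2}\log L+(\log k+L)\log L)$, which is (i). If $k\ge\ell^c$, then $L=O(\log k)$ and each block takes $O(\log L)$ rounds in expectation. This gives (ii).

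Now let $\epsilon>0$. Then $b_g\le\lceil2/\epsilon\rceil$, so there are $O(\epsilon^{-1}\log k)$ blocks. By \eqref{eq:perblock}, each takes $O(\epsilon^{-1}\log L)$ rounds in expectation. This gives (iii).
\end{proof}

\subsection{Recovery of the supports of a mixture}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
In the first round, compute the union $U$ of the supports by Lemma~\ref{lem:miss}(b). Stop if the result has more than $k\ell$ elements. Then run Algorithm~\ref{alg:main} on the ground set $U$, for the family of distinct supports weighted by multiplicity. It makes at most $q=O(k\ell^{1+\epsilon}\log(k\ell))$ counting queries.

Answer each counting query by Lemma~\ref{lem:miss}(a) with $\rho=1/(100q)$. This takes $O(G^2\ell^2\log(k\ell))$ mixture queries, all within the same round. With probability at least $0.99$ every answer is correct. The total failure probability is at most $0.01+0.03+0.01$, and the total number of mixture queries is
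\[
O\big(G^2k\ell^2\log n+G^2k\ell^{3+\epsilon}\log^2(k\ell)\big).\qedhere
\]
\end{proof}

\section{Computing $\miss(Y)$}\label{sec:miss}

We first build a bounded, almost unbiased estimate of $\miss(Y)/\ell$. For MLC it is the estimator of \cite{GMP20,GMP21}. For MLR we use the characteristic function of the response.

\begin{lemma}\label{lem:xi}
For any $Y\subseteq[n]$, at most two non-adaptive queries produce a random variable $\xi(Y)$ with
\[
|\xi(Y)|\le G\qquad\text{and}\qquad\Big|\E\,\xi(Y)-\frac{\miss(Y)}\ell\Big|\le\frac1{100\ell}.
\]
In the MLR model, $\mathsf{SNR}\le2\ln(100\ell)\max_i\|\bv^i\|_2^2/\delta^2$.
\end{lemma}

\begin{proof}
Let $\bx$ have independent $\mathcal N(0,\gamma^2)$ entries on $Y$ and zeros elsewhere.

\emph{Classifiers.} Take $\gamma=1$. Let $y$ and $y'$ be the responses to $\bx$ and $-\bx$, and put $\xi=(y+y')/(2(1-2\eta))$. The sum $\sign(a)+\sign(-a)$ is $2$ for $a=0$ and $0$ otherwise. Almost surely, $\langle\bx,\bv^i\rangle=0$ exactly when $\supp(\bv^i)$ avoids $Y$. Hence $\E\,\xi=\miss(Y)/\ell$.

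\emph{Regressions.} Take $\gamma=(\sigma/\delta)\sqrt{2\ln(100\ell)}$, which gives the stated $\mathsf{SNR}$. Let $y$ be the response to $\bx$, and put $\xi=\sqrt e\cos(y/\sigma)$. Given that $\bv$ answers, $y$ is a centered Gaussian with variance $\sigma^2+\gamma^2\sum_{j\in Y}\bv_j^2$. So the conditional mean of $\xi$ is $\exp(-\gamma^2\sum_{j\in Y}\bv_j^2/(2\sigma^2))$. This equals $1$ if $\supp(\bv)$ avoids $Y$. Otherwise it lies in $[0,1/(100\ell)]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:miss}]
(a) Average $N$ independent copies of $\xi(Y)$, multiply by $\ell$, and round to the nearest integer. The result is $\miss(Y)$ if the average is within $1/(4\ell)$ of its mean. By Hoeffding's inequality \cite{BLM}, this fails with probability at most $2\exp(-N/(32G^2\ell^2))$. So $N=O(G^2\ell^2\log(1/\rho))$ suffices.

(b) Let $p=1/(2k)$, and let $Y$ contain each coordinate independently with probability $p$. For $j\in[n]$ put
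\[
\zeta_j=(p-\one[j\in Y])\,\xi(Y).
\]
For a set $S$ of size at most $k$, the mean of $(p-\one[j\in Y])\one[S\cap Y=\emptyset]$ is $0$ if $j\notin S$, and is $p(1-p)^{|S|}\ge p/2$ if $j\in S$. Since $\E|p-\one[j\in Y]|\le2p$, the bias in Lemma~\ref{lem:xi} changes $\E\,\zeta_j$ by at most $0.02p/\ell$. Therefore
\[
\E\,\zeta_j\ge0.48\,p/\ell\quad\text{for }j\in U,\qquad\qquad\E\,\zeta_j\le0.02\,p/\ell\quad\text{for }j\notin U .
\]
Take $N$ independent samples of $(Y,\xi(Y))$, and return the $j$ for which the average of $\zeta_j$ exceeds $p/(4\ell)$. We have $|\zeta_j|\le G$ and $\E\,\zeta_j^2\le pG^2$. By Bernstein's inequality \cite{BLM}, the average differs from its mean by more than $p/(5\ell)$ with probability at most $2\exp(-Np/(75G^2\ell^2))$. A union bound over $j$ shows that $N=O(G^2k\ell^2\log n)$ suffices.
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:lower}

Put $\theta=(1-2\eta)/\ell$, so that $\theta\le1/4$. For parts (a) and (b), let $s=\ell/2$. Given non-empty sets $S_1,\dots,S_s\subseteq[k]$, not necessarily distinct, define an \emph{ideal oracle} as follows. On a query $\bx$, let $Y=\supp(\bx)\cap[k]$, and let $c$ be the number of $S_i$ that avoid $Y$. The oracle returns $-1$ with probability $\frac12-c\theta$, and $+1$ otherwise.

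\begin{lemma}\label{lem:ideal}
An algorithm as in Theorem~\ref{thm:lower}, run on the ideal oracle, outputs two copies of each $S_i$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
Let $\mathbf u^i$ have independent entries, uniform in $[1,2]$ on $S_i$ and zero elsewhere. Take $\cV=\{\pm\mathbf u^1,\dots,\pm\mathbf u^s\}$. Call a query $\bx$ \emph{generic} if $\langle\bx,\mathbf u^i\rangle\ne0$ whenever $\supp(\bx)$ meets $S_i$. A generic query has negative inner product with exactly $s-c$ vectors of $\cV$. So its response is $-1$ with probability $\eta+(1-2\eta)(s-c)/\ell=\frac12-c\theta$.

In a run on the ideal oracle, the queries are independent of the $\mathbf u^i$, so almost surely all of them are generic. That run can thus be coupled with the run on $\cV$ so that the two agree almost surely.
\end{proof}

We will use Pinsker's inequality, the chain rule for relative entropy, and the estimate
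\begin{equation}\label{eq:kl}
\mathsf{KL}\big(\mathsf{Ber}(\tfrac12)\,\big\|\,\mathsf{Ber}(\tfrac12-\theta)\big)=-\tfrac12\ln(1-4\theta^2)\le4\theta^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\pi:[k]\to[s]$ satisfy $\pi(j)=j$ for $j\le s$, with the other values independent and uniform. Put $S_i=[k]\setminus\pi^{-1}(i)$. The multiset of these sets determines $\pi$. For non-empty $Y$, we have $c=1$ if $\pi$ is constant on $Y$, and $c=0$ otherwise.

Fix $j>s$, and fix the values of $\pi$ outside $j$. Call a query a \emph{$(j,i)$-probe} if $j\in Y$, $|Y|\ge2$, and $\pi$ equals $i$ on all of $Y\setminus\{j\}$. Call it a \emph{$j$-probe} if it is a $(j,i)$-probe for some $i$. Only the responses to $j$-probes depend on $\pi(j)$. Let $q=\lfloor s/(200\theta^2)\rfloor$, which is at least $1$. Interrupt the run just before its $(q+1)$-th $j$-probe, if there is one. Let $N_i$ be the number of $(j,i)$-probes in this truncated run, so that $\sum_iN_i\le q$.

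Let $P_i$ be the law of the truncated run when $\pi(j)=i$. Let $P_0$ be its law when every $j$-probe is answered by a fair coin. By \eqref{eq:kl}, $\mathsf{KL}(P_0\|P_i)\le4\theta^2\,\E_0N_i$. By Pinsker's inequality and concavity,
\[
\frac1s\sum_{i=1}^sd_{\mathrm{TV}}(P_0,P_i)\le\sqrt{2\theta^2q/s}\le0.1 .
\]
Let $E_i$ be the event that $N_i>q/2$, or that the algorithm halts without interruption and reports $\pi(j)=i$. At most two of the events $E_i$ can hold at once. Since $s\ge10$, we get $\frac1s\sum_iP_i(E_i)\le\frac2s+0.1\le0.3$.

By Lemma~\ref{lem:ideal}, with probability at least $\frac23-0.3>\frac13$ the algorithm succeeds and $E_{\pi(j)}$ fails. In that case the run was interrupted, and at least $q/2$ of its first $q$ $j$-probes were $(j,i)$-probes with $i\ne\pi(j)$. Call such probes \emph{false}. For each $j>s$, the expected number of false $j$-probes is thus at least $q/6$.

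If a query is a false $j$-probe, then $\pi$ is constant on $Y\setminus\{j\}$ but not on $Y$. When $|Y|\ge3$ this holds for at most one $j$, and when $|Y|=2$ for at most two. Hence
\[
Q\ge\frac12(k-s)\frac q6\ge\frac{kq}{24}=\Omega\Big(\frac{k\ell^3}{(1-2\eta)^2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let the base family consist of the $s$ sets $[k]\setminus A$ with $|A|\le r$. For each $T\subseteq[k]$ of size $r+1$, form a second family as follows. For every $A\subseteq T$, add a copy of $[k]\setminus A$ if $|T\setminus A|$ is even, and remove it if $|T\setminus A|$ is odd. The new family again has $s$ sets, and it differs from the base family. For $Y\subseteq[k]$, the count $c$ changes by
\[
\sum_{A:\ Y\subseteq A\subseteq T}(-1)^{|T\setminus A|}=\one[Y=T].
\]
At $Y=T$ it changes from $0$ to $1$.

By Lemma~\ref{lem:ideal}, the runs on the two families are at total variation distance at least $1/3$. So their relative entropy is at least $2/9$. By \eqref{eq:kl}, the run on the base family makes at least $1/(18\theta^2)$ queries with $Y=T$ in expectation. Summing over $T$ gives $Q\ge\binom k{r+1}/(18\theta^2)$.

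Since $r\le k/4$, we have $s\le\frac32\binom kr$ and $\ell\ge\binom kr\ge2^r$. Therefore $\binom k{r+1}=\binom kr\frac{k-r}{r+1}=\Omega(k\ell/\log\ell)$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Assume $\eta>0$. Fix $\ell-1$ distinct vectors with support $\{n\}$. Let the last vector be the indicator of a uniformly random $k$-subset $S$ of $[n-1]$. For any query, the probability of the response $-1$ takes at most two values as $S$ varies. These values lie in $[\eta,1-\eta]$ and differ by at most $\theta$. So, given the past, each response carries at most $\theta^2/(\eta(1-\eta))\le2\theta^2/\eta$ nats of information about $S$. By Fano's inequality,
\[
\frac{2\theta^2Q}\eta\ \ge\ \frac23\ln\binom{n-1}k-\ln2\ =\ \Omega\big(k\log(n/k)\big).\qedhere
\]
\end{proof}

\end{document}
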